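# A SHORT PROOF OF THE RATE OF CONVERGENCE FOR FUNCTIONAL ANOVA PROPORTIONAL HAZARDS REGRESSION

Claude

*Autonomous unpublished manuscript*

The log relative risk function in a proportional hazards model with possibly time-dependent covariates is estimated by maximum partial likelihood over a linear space of growing dimension. The $L_2$ rates of convergence of Huang, Kooperberg, Stone and Truong, for the estimate and for its ANOVA components, are derived from one second-moment calculation, one concavity argument and a finite induction. The proof is self-contained, allows the model to be misspecified, and removes a logarithmic term from the original growth condition. A short proof that the target function exists is also given.

*Key words and phrases.* Cox model, partial likelihood, rates of convergence, ANOVA decomposition, second moments.

## 1. Introduction

In the regression model of Cox (1972), the hazard of a survival time given a covariate process $\mathbf X$ has the form $\lambda(t\mid\mathbf X)=\lambda_0(t)\exp\alpha(\mathbf X(t))$. A nonlinear $\alpha$ can be estimated by maximizing the partial likelihood over a linear space that grows with the sample size. With several covariates one usually keeps only main effects and a few interactions, which gives a functional ANOVA model. Huang, Kooperberg, Stone and Truong (2000), referred to below as HKST, proved that the squared $L_2$ error is $O_P(\rho_n^2+N_n/n)$, where $N_n$ is the dimension of the space and $\rho_n$ its approximation error. They obtained the corresponding rate for each ANOVA component as well.

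Their proof of the overall rate goes through eleven lemmas and uses an exponential bound from Huang (1998). For the components they quote a theorem from a manuscript that later appeared as Huang (2001). General theories of concave likelihoods [Huang (2001), Huang and Su (2021)] and deterministic inequalities for the Cox model [Kuchibhotla (2018)] reduce problems of this kind to bounds on a score and a Hessian. Those bounds remain to be proved, and they account for most of the work, because the partial log-likelihood is not a sum of independent terms. J. Huang (1999) obtained related rates for splines in the partly linear additive model.

The present paper proves the three main theorems of HKST without quoting any of these results. The chief simplification is to compare the empirical and theoretical Gram matrices *within each risk set, before integrating over time*. At a fixed time the risk set mean of a function is a constant, and constants belong to the estimation space. A single comparison therefore controls both the empirical norm and the Hessian. Only the time average of its error is needed, and this is bounded by the same second-moment calculation that bounds the score.

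Several ingredients come from earlier work. Bounding a Gram matrix through the second moment of its Frobenius norm is familiar from Newey (1997). Lemma 1 below is a vector-valued reworking of the calculation in Lemmas 5 and 6 of HKST. Localization by concavity and the comparison of exponentially weighted variances are standard; see Hjort and Pollard (1993), HKST, and Lemma 3.2 of Huang, Sun, Ying, Yu and Zhang (2013). The projections in Section 5 are those of Hoeffding (1948) and Efron and Stein (1981), and the idea of treating the largest interactions first is in Lemma 3.1 of Stone (1994).

Section 2 states the results, and Section 3 compares the two proofs. The overall rate is proved in Section 4 and the rate for the components in Section 5. The Appendix establishes the existence of the target function.

## 2. Main results

### 2.1. Theoretical set-up

Fix $\tau>0$. Let $\mathbf X(t)$, $0\le t\le\tau$, be a jointly measurable process with values in a compact subset $\mathscr X$ of a Euclidean space. The survival time $T$ and the censoring time $C\le\tau$ are independent given $\mathbf X$, and $T$ has conditional hazard $\lambda(t\mid\mathbf X)$, which need not be of proportional form. Put
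$$Y=\min(T,C),\quad \delta=\operatorname{ind}(T\le C),\quad Z(t)=\operatorname{ind}(Y\ge t),\quad N(t)=\delta\operatorname{ind}(Y\le t).$$
The following condition, which is that of HKST, is assumed throughout.

**CONDITION 1.** *There are constants $0<m\le M<\infty$ such that, for $0\le t\le\tau$:* (i) $P(C=\tau\mid\mathbf X)\ge m$; (ii) *$\mathbf X(t)$ has a Lebesgue density on $\mathscr X$ with values in $[m,M]$;* (iii) $m\le\lambda(t\mid\mathbf X)\le M$.

For functions $f$ and $h$ on $\mathscr X$, define
$$\nu f=E[\delta f(\mathbf X(Y))],\qquad q_tf=E[Z(t)f(\mathbf X(t))],$$
$$P_t^hf=\frac{q_t(e^hf)}{q_t(e^h)},\qquad \mu^hf=\int_0^\tau P_t^hf\,dEN(t).$$
Thus $P_t^h$ is the covariate distribution in the risk set at time $t$, weighted by $e^h$. The superscript is omitted when $h=0$.

Let $E_n$ denote the average over $n$ independent subjects, and let $\bar N=E_nN$. Replacing $E$ by $E_n$ defines $\hat\nu$, $\hat q_t$, $\hat P_t^h$ and $\hat\mu^h$. We use $\hat P_t^h$ only at observed failure times, where the risk set is nonempty. The partial log-likelihood and its theoretical version are
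$$\ell(h)=\hat\nu h-\int_0^\tau\log\hat q_t(e^h)\,d\bar N(t),\qquad \Lambda(h)=\nu h-\int_0^\tau\log q_t(e^h)\,dEN(t).$$
Neither changes when a constant is added to $h$.

The theoretical and empirical inner products are $\langle f,g\rangle=\mu(fg)$ and $\langle f,g\rangle_n=\hat\mu(fg)$. Since $\mu$ and $\hat\mu$ have mass at most one, the norms $\|\cdot\|$ and $\|\cdot\|_n$ are bounded by the supremum norm $\|\cdot\|_\infty$. We write $\int f$ for the Lebesgue integral over $\mathscr X$ and $\|\cdot\|_2$ for the associated $L_2$ norm. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds with constants independent of $n$ and $t$.

By conditional independence, $me^{-M\tau}\le E[Z(t)\mid\mathbf X]\le1$ and, for $F\ge0$,
$$E[\delta F(Y,\mathbf X(Y))]=\int_0^\tau E[F(t,\mathbf X(t))\lambda(t\mid\mathbf X)Z(t)]\,dt.\tag{1}$$
Hence $EZ(\tau)>0$, $E\delta>0$ and
$$\nu f\asymp q_tf\asymp P_t^hf\asymp\mu^hf\asymp\int f,\qquad f\ge0,\tag{2}$$
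with constants that do not depend on $f$ and depend on $h$ only through a bound on $\|h\|_\infty$. In particular, $\|\cdot\|\asymp\|\cdot\|_2$.

The model space $\mathbb H_0$ is a linear space of integrable functions containing the constants. Put $\mathbb H=\{h\in\mathbb H_0:\mu h=0\}$.

**THEOREM 1.** *Suppose that $\mathbb H_0$ contains every integrable function that is a limit in measure of its members. Then $\Lambda$ has a maximizer $\alpha^*$ over $\mathbb H$, unique up to null sets. If $\lambda(t\mid\mathbf X)=\lambda_0(t)e^{\alpha(\mathbf X(t))}$ with $\alpha\in\mathbb H$, then $\alpha^*=\alpha$ almost everywhere.*

### 2.2. Maximum partial likelihood estimation

As in HKST, assume now that $\alpha^*$ is a bounded maximizer of $\Lambda$ over $\mathbb H$. The estimation space $\mathbb G_0\subset\mathbb H_0$ is a nonrandom linear space of bounded functions that contains the constants and has finite dimension $N_n$. It is required that $\|g\|>0$ for every nonzero $g\in\mathbb G_0$. If the same holds for $\|\cdot\|_n$, the space is called *empirically identifiable*. The estimate $\hat\alpha_n$ maximizes $\ell$ over $\mathbb G=\{g\in\mathbb G_0:\hat\mu g=0\}$. Put
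$$\rho_n=\inf_{g\in\mathbb G_0}\|g-\alpha^*\|_\infty,\qquad A_n=\sup_{0\ne g\in\mathbb G_0}\frac{\|g\|_\infty}{\|g\|_2}.$$

**THEOREM 2.** *Let $A_n\rho_n\to0$ and $A_n^2N_n/n\to0$. With probability tending to one, $\mathbb G_0$ is empirically identifiable and $\ell$ has exactly one maximizer $\hat\alpha_n$ in $\mathbb G$. It satisfies*
$$\|\hat\alpha_n-\alpha^*\|^2+\|\hat\alpha_n-\alpha^*\|_n^2=O_P(\rho_n^2+N_n/n).$$

### 2.3. Functional ANOVA models

Let $\mathscr X=\mathscr X_1\times\cdots\times\mathscr X_L$, where the factors may be multidimensional. Let $\mathscr S_0$ be a fixed family of subsets of $\{1,\dots,L\}$ that is closed under taking subsets, with $\mathscr S=\mathscr S_0\setminus\{\varnothing\}$ nonempty.

Write $\mathbb H_s$ for the square-integrable functions of $x_l$, $l\in s$. For each $l$, let $\mathbb G_l$ be a finite-dimensional space of bounded functions of $x_l$. It may depend on $n$, and it contains the constants, as is implicit in the construction of HKST. Let $\mathbb G_s$, of dimension $N_s$, be the span of the products $\prod_{l\in s}g_l$ with $g_l\in\mathbb G_l$. Both $\mathbb H_\varnothing$ and $\mathbb G_\varnothing$ consist of the constants. Take $\mathbb H_0=\sum_{s\in\mathscr S_0}\mathbb H_s$ and $\mathbb G_0=\sum_{s\in\mathscr S_0}\mathbb G_s$.

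The ANOVA decompositions $\alpha^*=\sum_{s\in\mathscr S}\alpha_s^*$ and $\hat\alpha_n=\sum_{s\in\mathscr S}\hat\alpha_s$ are defined by $\alpha_s^*\in\mathbb H_s$, $\hat\alpha_s\in\mathbb G_s$ and
$$\langle\alpha_s^*,h\rangle=0,\qquad\langle\hat\alpha_s,g\rangle_n=0\qquad\text{for }h\in\mathbb H_r,\ g\in\mathbb G_r,\ r\subsetneq s.\tag{3}$$
The remark at the end of Section 5 shows that they are well defined. Assume that each $\alpha_s^*$ is bounded, and put
$$\rho_s=\inf_{g\in\mathbb G_s}\|g-\alpha_s^*\|_\infty,\qquad\bar\rho_n=\sum_{s\in\mathscr S}\rho_s,\qquad A_s=\sup_{0\ne g\in\mathbb G_s}\frac{\|g\|_\infty}{\|g\|_2}.$$

**THEOREM 3.** *Let $A_s\rho_{s'}\to0$ and $A_s^2N_{s'}/n\to0$ for all $s,s'\in\mathscr S$. Then the conclusions of Theorem 2 hold with $\bar\rho_n$ in place of $\rho_n$, and*
$$\|\hat\alpha_s-\alpha_s^*\|^2+\|\hat\alpha_s-\alpha_s^*\|_n^2=O_P(\bar\rho_n^2+N_n/n),\qquad s\in\mathscr S.$$

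**REMARK.** The theorems are numbered as in HKST. Their hypotheses have $\max(N_n,\log n)$ and $\max(N_{s'},\log n)$ in place of $N_n$ and $N_{s'}$, so the statements above contain theirs. In particular, their application to spline estimation is unchanged.

## 3. Discussion

Three changes account for the shorter proof.

First, the Gram matrix is treated as the mean of a vector-valued function and is compared with its target at each failure time. This removes the exponential inequality and the union bound over subjects, which was the source of the $\log n$. It also removes the two ancillary inner products that HKST introduce for the Hessian.

Second, $\ell$ is expanded about a uniform approximation to $\alpha^*$. There is then no need to construct a maximizer of $\Lambda$ in the estimation space, to show that it is bounded, or to run separate concavity arguments for the approximation and estimation errors.

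Third, the component errors are recovered from the total error by the ANOVA projections of Lebesgue measure. These are explicit, nonrandom and triangular with respect to inclusion, so a finite induction replaces the quoted theorem on components.

## 4. Rates of convergence

Let $\boldsymbol\phi$ be the column vector formed by an $L_2$-orthonormal basis of $\mathbb G_0$. If $g=\boldsymbol\beta^T\boldsymbol\phi$, then $\|g\|_2=|\boldsymbol\beta|$. Here $|\cdot|$ is the Euclidean norm, which for matrices means the Frobenius norm. Put $\mathbb V=\{g\in\mathbb G_0:\int g=0\}$. For bounded $h$ and $g$, differentiation gives
$$\frac{d}{du}\ell(h+ug)\Big|_{u=0}=\hat\nu g-\hat\mu^hg,\qquad \frac{d^2}{du^2}\ell(h+ug)\Big|_{u=0}=-\int_0^\tau\hat P_t^h\big[(g-\hat P_t^hg)^2\big]\,d\bar N(t).\tag{4}$$

### 4.1. Preliminary lemmas

**LEMMA 1.** *Let $h=h_n$ be nonrandom and uniformly bounded. Let $f=f_n$ be nonrandom, with values in a Euclidean space whose dimension may depend on $n$, and suppose that $\int|f|^2\le b_n$, where $b_n>0$. Then each of*
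$$|\hat\nu f-\nu f|,\qquad\int_0^\tau|\hat P_t^hf-P_t^hf|\,d\bar N(t),\qquad|\hat\mu^hf-\mu^hf|$$
*is $O_P(\sqrt{b_n/n})$.*

**PROOF.** By independence and (2), $E|\hat\nu f-\nu f|^2\le\nu(|f|^2)/n\lesssim b_n/n$, which gives the first bound.

For the second, attach to subject $j$ the process
$$\xi_j(t)=Z_j(t)e^{h(\mathbf X_j(t))}\big[f(\mathbf X_j(t))-P_t^hf\big],$$
which has mean zero at every $t$. With $\bar\xi=n^{-1}\sum_j\xi_j$,
$$\hat P_t^hf-P_t^hf=\frac{\bar\xi(t)}{\hat q_t(e^h)}.$$
The denominator is at least $e^{-\|h\|_\infty}E_nZ(\tau)$, and $E_nZ(\tau)\to EZ(\tau)>0$ in probability. By the Cauchy–Schwarz and Markov inequalities, it therefore suffices to show that
$$E\int_0^\tau|\bar\xi(t)|^2\,d\bar N(t)=\frac1{n^2}\sum_{j,k}E\big[\delta_1\,\xi_j(Y_1)\cdot\xi_k(Y_1)\big]\lesssim\frac{b_n}{n},$$
where the equality holds by symmetry among the subjects.

If $j\ne k$, one of the two indices, say $k$, differs from 1. Conditioning on all subjects other than $k$ shows that the term is zero. For the $n$ diagonal terms, (2) gives $|P_t^hf|^2\le P_t^h(|f|^2)\lesssim b_n$, and so $|\xi_j(t)|^2\lesssim Z_j(t)|f(\mathbf X_j(t))|^2+b_n$. Up to a constant factor, the term $j=1$ is thus at most $\nu(|f|^2)+b_n$, and each other diagonal term is at most $\sup_tq_t(|f|^2)+b_n$. Both are $\lesssim b_n$ by (2).

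Finally,
$$\hat\mu^hf-\mu^hf=\int_0^\tau(\hat P_t^hf-P_t^hf)\,d\bar N(t)+(E_n-E)\big[\delta P_Y^hf\big].$$
The first term has just been bounded. The second has mean square at most $\sup_t|P_t^hf|^2/n\lesssim b_n/n$. □

**COROLLARY 1.** *Let $h$ be as in Lemma 1 and let $w$ be a fixed bounded function. There is a random variable $\eta_n=O_P(\sqrt{N_n/n})$ such that*
$$|(\hat\nu-\nu)g|+|(\hat\mu^h-\mu^h)(wg)|\le\eta_n\|g\|_2\qquad\text{for all }g\in\mathbb G_0.$$

**PROOF.** By the Cauchy–Schwarz inequality we may take $\eta_n=|(\hat\nu-\nu)\boldsymbol\phi|+|(\hat\mu^h-\mu^h)(w\boldsymbol\phi)|$. Since $\int|\boldsymbol\phi|^2=N_n$, Lemma 1 applies. □

**LEMMA 2.** *Let $A_n^2N_n/n\to0$. There are positive constants $\kappa$ and $K$ such that, with probability tending to one,*
$$\kappa\|g\|_2^2\le\|g\|_n^2\le K\|g\|_2^2\qquad\text{for all }g\in\mathbb G_0,\tag{5}$$
$$\frac{d^2}{du^2}\ell(h+ug)\Big|_{u=0}\le-\kappa e^{-2\|h\|_\infty}\|g\|_2^2\qquad\text{for all }g\in\mathbb V,\ h\in\mathbb G_0.\tag{6}$$

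**PROOF.** The function $\boldsymbol\phi(\mathbf x)^T\boldsymbol\phi$ has $L_2$ norm $|\boldsymbol\phi(\mathbf x)|$ and takes the value $|\boldsymbol\phi(\mathbf x)|^2$ at $\mathbf x$. Hence $|\boldsymbol\phi(\mathbf x)|\le A_n$, and
$$\int|\boldsymbol\phi\boldsymbol\phi^T|^2=\int|\boldsymbol\phi|^4\le A_n^2N_n.$$
Put $\varepsilon(t)=|(\hat P_t-P_t)(\boldsymbol\phi\boldsymbol\phi^T)|$. Lemma 1 gives $\int_0^\tau\varepsilon\,d\bar N=o_P(1)$. For $g\in\mathbb G_0$ we have $|(\hat P_t-P_t)(g^2)|\le\varepsilon(t)\|g\|_2^2$. So by (2) there are positive constants $c_1,c_2$ such that, at every failure time,
$$(c_1-\varepsilon(t))_+\|g\|_2^2\le\hat P_t(g^2)\le(c_2+\varepsilon(t))\|g\|_2^2,\qquad g\in\mathbb G_0.\tag{7}$$
Take $\kappa=c_1E\delta/2$ and $K=c_2+1$. Since $\bar N(\tau)\to E\delta$ in probability, with probability tending to one
$$\int_0^\tau(c_1-\varepsilon)_+\,d\bar N\ge\kappa\qquad\text{and}\qquad\int_0^\tau(c_2+\varepsilon)\,d\bar N\le K.$$
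On this event, integrating (7) gives (5).

Now let $g\in\mathbb V$ and $a\in\mathbb R$. Then $g-a\in\mathbb G_0$ and $\|g-a\|_2\ge\|g\|_2$. Also $\hat P_t^h\ge e^{-2\|h\|_\infty}\hat P_t$ as measures. Thus (7) yields
$$\hat P_t^h[(g-a)^2]\ge e^{-2\|h\|_\infty}(c_1-\varepsilon(t))_+\|g\|_2^2.$$
Choose $a=\hat P_t^hg$, integrate, and use (4) to obtain (6). □

### 4.2. Proof of Theorem 2

Put $r_n=\rho_n+\sqrt{N_n/n}$, so that $A_nr_n\to0$. Since $\mathbb G_0$ is finite-dimensional, some $g^*\in\mathbb G_0$ has $\|g^*-\alpha^*\|_\infty=\rho_n$. As $\rho_n\le\|\alpha^*\|_\infty$, we have $\|g^*\|_\infty\le2\|\alpha^*\|_\infty$.

*The score at $g^*$.* Let $g\in\mathbb G_0$. Because constants do not affect $\Lambda$, the function $\alpha^*$ maximizes it over all of $\mathbb H_0$. We may differentiate $\Lambda(\alpha^*+ug)$ under the integral signs, since $\alpha^*$ and $g$ are bounded, and at $u=0$ this gives $\nu g=\mu^{\alpha^*}g$. Therefore
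$$\hat\nu g-\hat\mu^{g^*}g=(\hat\nu-\nu)g+(\mu^{\alpha^*}-\mu^{g^*})g+(\mu^{g^*}-\hat\mu^{g^*})g.$$
The density of $P_t^{g^*}$ with respect to $P_t^{\alpha^*}$ lies between $e^{-2\rho_n}$ and $e^{2\rho_n}$. By (2), the middle term is thus at most $(e^{2\rho_n}-1)\mu^{\alpha^*}|g|\lesssim\rho_n\|g\|_2$ in absolute value. Corollary 1 bounds the other two terms. Hence there is a random variable $S_n=O_P(r_n)$ with
$$|\hat\nu g-\hat\mu^{g^*}g|\le S_n\|g\|_2\qquad\text{for all }g\in\mathbb G_0.\tag{8}$$

*Location of the maximum.* Put $B=2\|\alpha^*\|_\infty+1$ and $\gamma=\kappa e^{-2B}/2$. We work on the event where (5) and (6) hold and $S_n<\gamma/A_n$. Its probability tends to one. On it, $\mathbb G_0$ is empirically identifiable by (5), and $\ell$ is strictly concave on $g^*+\mathbb V$ by (6).

On the compact ball $\{g\in\mathbb V:\|g\|_2\le1/A_n\}$ we have $\|g^*+g\|_\infty\le B$. There, Taylor's formula with (4), (6) and (8) gives
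$$\ell(g^*+g)-\ell(g^*)\le S_n\|g\|_2-\gamma\|g\|_2^2.$$
Let $\tilde g$ maximize the left side over the ball. The maximum is nonnegative, so
$$\|\tilde g\|_2\le S_n/\gamma<1/A_n.$$
Thus $\tilde g$ is an interior point. By strict concavity, $\tilde\alpha=g^*+\tilde g$ is the unique maximizer of $\ell$ over $g^*+\mathbb V$. By (2), (5) and the choice of $g^*$,
$$\|\tilde\alpha-\alpha^*\|+\|\tilde\alpha-\alpha^*\|_n\lesssim\|\tilde g\|_2+\rho_n=O_P(r_n).\tag{9}$$

*Centering.* Each member of $\mathbb G_0$ differs by a constant from a member of $g^*+\mathbb V$. The maximizers of $\ell$ over $\mathbb G_0$ are therefore exactly the functions $\tilde\alpha-a$, $a\in\mathbb R$. Since $\hat\mu1=\bar N(\tau)>0$ by (5), just one of them lies in $\mathbb G$, namely
$$\hat\alpha_n=\tilde\alpha-\hat\mu\tilde\alpha/\bar N(\tau).$$
As $\mu\alpha^*=0$, Lemma 1 and (9) give
$$|\hat\mu\tilde\alpha|\le\|\tilde\alpha-\alpha^*\|_n+|(\hat\mu-\mu)\alpha^*|=O_P(r_n).$$
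Since $\bar N(\tau)\to E\delta>0$ in probability, the bound $O_P(r_n)$ in (9) holds for $\hat\alpha_n$ as well. □

## 5. Convergence in functional ANOVA models

Let $I$ be the identity operator, and let $I_l$ average a function over $x_l$ with respect to normalized Lebesgue measure on $\mathscr X_l$. The $I_l$ are commuting orthogonal projections in $L_2$. Hence the operators
$$Q_s=\prod_{l\in s}(I-I_l)\prod_{l\notin s}I_l,\qquad s\subset\{1,\dots,L\},$$
are orthogonal projections, and they sum to $I$. Applying $Q_s$ to a product $\prod_{l\in u}g_l$ shows that
$$Q_s\mathbb G_u\subset\mathbb G_s,\qquad\text{and}\qquad Q_s\mathbb G_u=\{0\}\ \text{ unless }s\subset u.\tag{10}$$

**PROOF OF THEOREM 3.** By (10), each $g\in\mathbb G_0$ equals $\sum_{s\in\mathscr S_0}Q_sg$, where $Q_sg\in\mathbb G_s$ and $\|Q_sg\|_2\le\|g\|_2$. Hence $A_n\le\sum_{s\in\mathscr S_0}A_s\le2\sum_{s\in\mathscr S}A_s$. Clearly $N_n\le\sum_{s\in\mathscr S}N_s$ and $\rho_n\le\bar\rho_n$. So Theorem 2 applies and gives the first assertion.

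Put $\bar r_n=\bar\rho_n+\sqrt{N_n/n}$, and work on the event used in Section 4.2. Choose $g_s^*\in\mathbb G_s$ with $\|g_s^*-\alpha_s^*\|_\infty=\rho_s$, and set
$$e_s=\hat\alpha_s-g_s^*\in\mathbb G_s,\qquad e=\sum_{s\in\mathscr S}e_s.$$
The first assertion gives $\|e\|_2=O_P(\bar r_n)$. By (2) and (5), it suffices to prove that $\|e_s\|_2=O_P(\bar r_n)$ for each $s$.

By (10), the function $v=e_s-Q_se_s$ lies in $\sum_{r\subsetneq s}\mathbb G_r$. So (3) gives $\langle\hat\alpha_s,v\rangle_n=0=\langle\alpha_s^*,v\rangle$, and therefore
$$\langle e_s,v\rangle_n=\langle\alpha_s^*-g_s^*,v\rangle_n-(\hat\mu-\mu)(\alpha_s^*v).$$
By (5) and Corollary 1 with $w=\alpha_s^*$, the right side is at most $\zeta_n\|v\|_n$, where $\zeta_n=O_P(\bar r_n)$. It follows that
$$\|Q_se_s\|_n^2=\|e_s-v\|_n^2\ge\|e_s\|_n^2-2\zeta_n\|v\|_n+\|v\|_n^2\ge\|e_s\|_n^2-\zeta_n^2.$$
On the other hand, (10) gives $Q_se_s=Q_s(e-\sum_{u\supsetneq s}e_u)$, where $u$ ranges over $\mathscr S$. Using (5) again,
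$$\|e_s\|_2\lesssim\zeta_n+\|Q_se_s\|_2\le\zeta_n+\|e\|_2+\sum_{u\supsetneq s}\|e_u\|_2.$$
The last sum is empty when $s$ is maximal in $\mathscr S$. Downward induction on the size of $s$ completes the proof. □

**REMARK.** The same projections show that the decompositions in (3) are well defined. Let $\mathbb G_0$ be empirically identifiable, and write $g=\sum_{s\in\mathscr S_0}g_s$ with $g_s\in\mathbb G_s$. Going from larger sets to smaller ones, subtract from $g_s$ its empirical projection on $\sum_{r\subsetneq s}\mathbb G_r$ and add that projection to the lower terms. This produces the required orthogonality, and the constant term vanishes when $\hat\mu g=0$.

For uniqueness, suppose that such a decomposition sums to zero and that $s$ is maximal with $g_s\ne0$. Then $Q_sg_s=0$ by (10). So $g_s$ lies in $\sum_{r\subsetneq s}\mathbb G_r$ and is orthogonal to itself, a contradiction.

The same argument applies to $\mathbb H_0$ and $\langle\cdot,\cdot\rangle$, modulo null sets. The space $\sum_{r\subsetneq s}\mathbb H_r$ is closed because it is the range of the projection $\sum_{r\subsetneq s}Q_r$.

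## APPENDIX

### Existence of the best approximation

Like HKST, we compare a maximizing sequence with its midpoints. Normalizing $e^h$ to be a density and working with its square root makes the sequence Cauchy in $L_2$, so no truncation is needed.

**PROOF OF THEOREM 1.** Write $\Lambda(h)=\nu h-R(h)$, where $R(h)=\int_0^\tau\log q_t(e^h)\,dEN(t)$. By (2), $\Lambda(h)=-\infty$ when $\int e^h=\infty$. After adding constants, it therefore suffices to maximize over
$$\mathbb K=\Big\{h\in\mathbb H_0:\int e^h=1\Big\}.$$
On $\mathbb K$ we have $q_t(e^h)\asymp1$ and $\nu h\le\nu e^h\lesssim1$. Hence $\Lambda^*=\sup_{\mathbb K}\Lambda=\sup_{\mathbb H_0}\Lambda$ is finite.

For $h,h'\in\mathbb K$, the functions $u=e^{h/2}$ and $v=e^{h'/2}$ are positive unit vectors in $L_2$. By the inequality $-\log x\ge1-x$ and (2),
$$-\log\frac{[q_t(uv)]^2}{q_t(u^2)q_t(v^2)}\ge\min_a\frac{q_t[(u-av)^2]}{q_t(u^2)}\gtrsim\min_a\|u-av\|_2^2=1-\Big(\int uv\Big)^2\ge\frac12\|u-v\|_2^2.$$
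The integral of the left side against $dEN$ is $2\Lambda((h+h')/2)-\Lambda(h)-\Lambda(h')$. Consequently
$$\|e^{h/2}-e^{h'/2}\|_2^2\lesssim2\Lambda^*-\Lambda(h)-\Lambda(h').\tag{11}$$
In particular, two maximizers in $\mathbb H$ differ almost everywhere by a constant, and the constraint $\mu h=0$ forces that constant to be zero.

Now take $h_k\in\mathbb K$ with $\Lambda(h_k)\to\Lambda^*$. By (11), $e^{h_k/2}$ converges in $L_2$. Along a subsequence, $h_k$ therefore converges almost everywhere to a function $h$ with values in $[-\infty,\infty)$, and $e^{h_k}\to e^h$ in $L_1$. By (2), $R(h_k)\to R(h)$ and $\nu e^{h_k}\to\nu e^h$. Since $e^x-x\ge|x|$, Fatou's lemma gives
$$\nu|h|\le\nu(e^h-h)\le\lim_k\nu(e^{h_k}-h_k)=\nu e^h-R(h)-\Lambda^*<\infty.$$
Thus $h$ is integrable and $\Lambda(h)\ge\Lambda^*$. The closedness assumption gives $h\in\mathbb H_0$, and $\alpha^*=h-\mu h/\mu1$ is the required maximizer.

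Finally, suppose that $\lambda(t\mid\mathbf X)=\lambda_0(t)e^{\alpha(\mathbf X(t))}$ with $\alpha\in\mathbb H$. Condition 1 makes $\alpha$ essentially bounded. By (1), $dEN(t)=\lambda_0(t)q_t(e^\alpha)\,dt$ and $\nu=\mu^\alpha$. For $g\in\mathbb H_0$, Jensen's inequality then gives
$$\Lambda(\alpha+g)-\Lambda(\alpha)=\int_0^\tau\big[P_t^\alpha g-\log P_t^\alpha(e^g)\big]\,dEN(t)\le0.$$
So $\alpha$ is a maximizer, and $\alpha=\alpha^*$ almost everywhere by uniqueness. □
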